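# Superconsistency of total least squares estimator in a multivariate errors-in-variables model $AX=B$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the total least squares estimator of an $n\times d$ matrix $X$ in the functional errors-in-variables model $AX\approx B$ with $m$ rows. Its Gaussian limit is known to be nonsingular when the errors have zero third moments. We find all designs and error distributions for which the limit is singular, and we determine the behavior of the estimator in the singular directions. For a design with an intercept and $n\ge2$, the rate there is exactly $m$. For $n=1$ it is $m^{k/2}$, where $k$ is a distance in a graph on the support of the observations, and every $k\le d$ occurs. The usual sandwich confidence region adapts to this unknown rate when $n=1$. For every $n\ge2$, its asymptotic coverage can be arbitrarily close to zero, and a vanishing ridge term restores validity.

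## 1 Introduction

We study the overdetermined system $AX\approx B$, in which both the $m\times n$ input matrix $A$ and the $m\times d$ output matrix $B$ are measured with errors. When the errors are uncorrelated and share a common variance, $X$ is usually estimated by total least squares (TLS) [11]. Consistency of this estimator as $m\to\infty$ is proved in [5, 7], and asymptotic normality, under various assumptions, in [4, 5, 6, 8].

The standard construction of a confidence region requires the normal limit to be nonsingular. Kukush and Tsaregorodtsev [6] obtained asymptotic normality for general errors, but nonsingularity only for symmetric ones. Tsaregorodtsev [10] weakened symmetry to the vanishing of third moments and built a confidence ellipsoid from a sandwich estimator. Pešta [8], who treats dependent errors, assumes positive definiteness of a limit covariance matrix. Qiu, Chen, and Chen [9] separate the contributions of skewness and kurtosis to the asymptotic covariance in a related model.

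We ask whether the limit can actually be singular, and what the estimator does in that case. We are not aware of earlier work on this question. The limit turns out to be singular exactly when the design asymptotically contains an intercept and the errors are concentrated on a suitable pair of orthogonal hyperplanes. Such errors are exceptional, although they may have i.i.d. entries. The fitted output at the center of the design is then *superconsistent*: it converges faster than $m^{-1/2}$. We find its exact rate and limit law, and we describe the consequences for confidence regions. These consequences also affect the uniformity of coverage over smooth error distributions.

Nonstandard behavior of Wald statistics at singular points is known in other problems; see Drton and Xiao [1] and Dufour, Renault, and Zinde-Walsh [2]. So is the remedy of regularizing the covariance estimator [3]. Our treatment of $n=1$ combines the classical perturbation series for an eigenvector with the familiar fact that entries of matrix powers vanish until the exponent reaches a graph distance.

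Section 2 introduces the model and gives a second-order expansion of the estimator. Section 3 contains the criterion for singularity, the rates, and the results on coverage. Section 4 concludes, and the proofs are collected in the Appendix.

Vectors are columns, $\mathrm I_p$ is the identity matrix of size $p$, $\langle C,D\rangle=\operatorname{tr}(CD^\top)$, and $\|\cdot\|$ is the corresponding norm. The expectation $\mathbf E$ applies to the whole product that follows it. A bar denotes the average over $i=1,\dots,m$, as in $\overline{ab^\top}=m^{-1}\sum_i a_ib_i^\top$. The dimensions $n$ and $d$ are fixed.

## 2 Model, estimator, and expansion

### 2.1 The TLS problem

The rows of $[A,B]$ are $z_i^\top=[a_i^\top,b_i^\top]$, where
$$a_i=a_{0i}+\tilde a_i,\qquad b_i=X_0^\top a_{0i}+\tilde b_i,\qquad i=1,\dots,m.$$
The design $a_{01},a_{02},\ldots\in\mathbb R^n$ is nonrandom and unknown, and $X_0\in\mathbb R^{n\times d}$ is to be estimated. Write $\tilde z_i^\top=[\tilde a_i^\top,\tilde b_i^\top]$. The following conditions are assumed throughout.

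(i) The vectors $\tilde z_i$ are i.i.d. and centered, with covariance matrix $\sigma^2\mathrm I_{n+d}$, where $\sigma^2>0$ is unknown.

(ii) $\mathbf E\|\tilde z_1\|^4<\infty$.

(iii) $V_m:=\overline{a_0a_0^\top}\to V$, where $V$ is nonsingular.

(iv) $\mu_m:=\overline{a_0}\to\mu$.

They are implied by the assumptions of Theorem 8(a) in [6].

The TLS estimator $\hat X$ is the $X$-component of a measurable solution to the problem of minimizing $\|A-A'\|^2+\|B-B'\|^2$ subject to $A'X=B'$. If there is no solution, we set $\hat X=\infty$. Put $\Delta=\hat X-X_0$.

### 2.2 The estimating equation

Denote $P=\mathrm I_n+X_0X_0^\top$, $Q=\mathrm I_d+X_0^\top X_0$, and
$$y_i=P^{-1}(a_i+X_0b_i)=a_{0i}+\xi_i,\qquad r_i=b_i-X_0^\top a_i .$$
This change of variables is inverted by
$$a_i=y_i-X_0Q^{-1}r_i,\qquad b_i=X_0^\top y_i+Q^{-1}r_i. \tag{2.1}$$
The vectors $\xi_i=P^{-1}(\tilde a_i+X_0\tilde b_i)$ and $r_i=\tilde b_i-X_0^\top\tilde a_i$ depend only on the errors. The moment requirements in (i) say precisely that these vectors are centered and
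$$\mathbf E\,\xi_1\xi_1^\top=\sigma^2P^{-1},\qquad \mathbf E\,r_1r_1^\top=\sigma^2Q,\qquad \mathbf E\,\xi_1r_1^\top=0. \tag{2.2}$$

Let $\hat P,\hat Q,\hat y_i,\hat r_i$ be defined from the observations in the same way, with $\hat X$ in place of $X_0$. The estimating function (2.9) of [6], evaluated at $\hat X$, equals $-\hat y_i\hat r_i^\top$. Thus Theorem 2 and Corollary 4(a) of [6], which rest on [7], read as follows.

**Theorem 1.** *Under conditions (i)–(iii), $\Delta=o_p(1)$. With probability tending to one, $\hat X$ is finite and*
$$\overline{(a+\hat Xb)(b-\hat X^\top a)^\top}=0. \tag{2.3}$$

### 2.3 Expansion of the estimator

Set $V^\circ=V-\mu\mu^\top$ and $v=V^{-1}\mu$. The matrix $V^\circ$ is the limiting covariance matrix of the design, so $V^\circ\ge0$ and $\mu^\top v\le1$. Introduce
$$G_m=\sqrt m\;\overline{yr^\top},\qquad G_m'=\sqrt m\,\bigl(\overline{yy^\top}-V_m-\sigma^2P^{-1}\bigr),\qquad G_m''=\sqrt m\,\bigl(\overline{rr^\top}-\sigma^2Q\bigr).$$

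**Lemma 2.** *The triple $(G_m,G_m',G_m'')$ converges in distribution to a centered Gaussian triple $(G,G',G'')$. For $H\in\mathbb R^{n\times d}$,*
$$\operatorname{var}\langle H,G\rangle=\sigma^2\operatorname{tr}(H^\top V^\circ HQ)+\mathbf E\bigl((\mu+\xi_1)^\top Hr_1\bigr)^2. \tag{2.4}$$
*Moreover, $G'=N+N^\top+G^\circ$, where $N$ is independent of $(G,G^\circ,G'')$ and $Nx\sim\mathcal N\bigl(0,\sigma^2(x^\top P^{-1}x)V^\circ\bigr)$ for each $x\in\mathbb R^n$.*

**Lemma 3.** *With probability tending to one,*
$$V_m\Delta=m^{-1/2}G_m+m^{-1}R_m, \tag{2.5}$$
*where $(G_m,R_m)\xrightarrow{d}(G,R)$ and*
$$R=-G'V^{-1}G+GQ^{-1}X_0^\top V^{-1}G+P^{-1}V^{-1}GQ^{-1}G''. \tag{2.6}$$

The first term of (2.5) gives the known convergence $\sqrt m\,\Delta\xrightarrow{d}V^{-1}G$; cf. [5, 6]. For $C\in\mathbb R^{n\times d}$ and $u\in\mathbb R^d$, we write
$$\tau^2(C)=\operatorname{var}\langle C,V^{-1}G\rangle,\qquad S_u=\operatorname{cov}(V^{-1}Gu).$$

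## 3 Main results

We first locate the singular directions. If $\mu^\top v=1$, define the subspace
$$U=\bigl\{u\in\mathbb R^d:\ (1+v^\top\xi_1)(u^\top r_1)=0\ \text{a.s.}\bigr\}. \tag{3.1}$$
If $\mu^\top v<1$, put $U=\{0\}$.

**Theorem 4.** *Assume conditions (i)–(iv).*

(a) *We have $\tau^2(C)=0$ if and only if $C=\mu u^\top$ with $u\in U$. In particular, $S_u$ is nonsingular for $u\notin U$, and its kernel is spanned by $\mu$ for $u\in U\setminus\{0\}$.*

(b) *For all $C$,*
$$\tau^2(C)\ge\sigma^2\operatorname{tr}\bigl(C^\top(V^{-1}-vv^\top)CQ\bigr). \tag{3.2}$$
*For every design, $X_0$, and $\sigma^2$, there is a finitely supported error distribution for which equality holds for all $C$.*

If the third moments vanish, then (2.4) gives (3.2) without the term $vv^\top$. So skewness can lower that bound by exactly this rank-one term.

**Corollary 5.** *Each of the following conditions implies $\tau^2(C)>0$ for all $C\ne0$.*

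(a) *The matrix $V^\circ$ is nonsingular.*

(b) *The distribution of $\tilde z_1$ is not concentrated on a union of two orthogonal affine hyperplanes; for instance, it has a density.*

(c) *All third moments of $\tilde z_1$ vanish.*

(d) *The entries of $\tilde z_1$ are independent, and at most one of them takes only two values.*

Case (c) corresponds to the results of [6, 10].

Since $\overline{(v^\top a_0-1)^2}\to1-\mu^\top v$, singularity requires the design to contain an intercept asymptotically. To state exact rates, we ask that such an intercept be exact.

(v) If $\mu^\top v=1$, then $v^\top a_{0i}=1$ for all $i$.

This holds for almost every realization of an i.i.d. design with a finite nonsingular second moment matrix. Remark 10 describes what happens without (v).

**Example 6.** Let $n=2$, $d=1$, $X_0=(1,0)^\top$, and $a_{0i}=(c,(-1)^i)^\top$ with $0<c<1$. Let all entries of $\tilde z_i$ be independent copies of $\zeta-c$, where $\zeta\in\{-1,1\}$ has mean $c$. Then $v=(1/c,0)^\top$, and both $b_i$ and the first entry $a_i^{(1)}$ of $a_i$ equal $\pm1$. Hence
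$$(v^\top y_i)\,r_i=\frac{b_i^2-(a_i^{(1)})^2}{2c}=0,$$
so $U=\mathbb R$. By the next theorem, the first entry of $\hat X$ converges at rate $m$.

**Theorem 7.** *Assume conditions (i)–(v), $n\ge2$, and $U\neq\{0\}$.*

(a) *For each $u\in U\setminus\{0\}$,*
$$m\,\mu_m^\top(\hat X-X_0)u\xrightarrow{d}v^\top Ru,$$
*and the limit has a density.*

(b) *No linear functional converges faster. For any nonrandom matrices $C_m$ with $\|C_m\|=1$,*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{m\to\infty}\ \Pr\bigl(m|\langle C_m,\hat X-X_0\rangle|\le\varepsilon\bigr)=0.$$

For $n=1$, faster rates are possible. In this case, singularity and (v) force $a_{0i}=\mu\ne0$ for all $i$, so the observations are i.i.d. Let $\mathcal Z\subset\mathbb R^{1+d}$ be the support of $z_1$, and put
$$p=P^{-1/2}\begin{bmatrix}1\\X_0^\top\end{bmatrix},\qquad q=\begin{bmatrix}-X_0u\\u\end{bmatrix},\qquad\theta=\mu^2P.$$
Then $\|p\|=1$, $p^\top q=0$, and $\mathbf E\,z_1z_1^\top=\sigma^2\mathrm I_{1+d}+\theta pp^\top$.

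**Definition 8.** The *order* $k(u)$ of a nonzero vector $u\in\mathbb R^d$ is the least $k\ge1$ for which there are $x_1,\dots,x_k\in\mathcal Z$ with
$$(p^\top x_1)(x_1^\top x_2)\cdots(x_{k-1}^\top x_k)(x_k^\top q)\ne0.$$
If there is no such chain, then $k(u)=\infty$.

Thus $k(u)+1$ is the distance from $p$ to $q$ in the graph on $\mathcal Z\cup\{p,q\}$ that joins nonorthogonal vectors. By (3.1), $u\in U$ if and only if $k(u)\ge2$.

To describe the limit, set $F_{-1}=\{0\}$, $F_0=\operatorname{span}\{p\}$, and
$$F_j=F_{j-1}+\operatorname{span}\{x\in\mathcal Z:\ x\not\perp F_{j-1}\},\qquad j\ge1.$$
Let $\Pi_j$ be the orthogonal projector onto $F_j\cap F_{j-1}^\perp$. Let $\Lambda_1,\Lambda_2,\dots$ be *independent* centered Gaussian matrices, with $\Lambda_j$ having the covariance structure of $\Pi_jz_1z_1^\top\Pi_{j-1}$.

**Theorem 9.** *Assume conditions (i) and (ii), $n=1$, and $a_{0i}=\mu\ne0$ for all $i$. Let $u\neq0$ and $k=k(u)$.*

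(a) *If $k<\infty$, then $k\le d$ and*
$$m^{k/2}(\hat X-X_0)u\xrightarrow{d}\sqrt P\,\theta^{-k}\,q^\top\Lambda_k\cdots\Lambda_1p. \tag{3.3}$$
*The limit has a density.*

(b) *If $k=\infty$, then $\hat Xu=X_0u$ with probability tending to one.*

(c) *For all $X_0$, $\mu\neq0$, and $\sigma^2$, there is a single finitely supported error distribution under which $k(u)$ takes each of the values $1,\dots,d$. There is another under which $k(u)=\infty$ for all $u\ne0$.*

For example, when $X_0=0$, the errors can be chosen so that the $j$th entry of $\hat X$ has exact order $m^{-j/2}$ for every $j=1,\dots,d$.

**Remark 10.** Dropping (v) adds one linear term. Let $u\in U\setminus\{0\}$ and $\delta_i=v^\top a_{0i}-1$, so that $\overline{\delta^2}\to0$. For $n\ge2$, formula (2.5) gives
$$v^\top V_m\Delta u=\overline{\delta\,r^\top}u+m^{-1}v^\top R_mu .$$
For $n=1$, compute $k(u)$ as if all $a_{0i}$ were equal to $\mu$. Then $\Delta u$ is the sum of a term obeying Theorem 9 and of
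$$\mu^{-1}\overline{\delta\,r^\top}u+\bigl(\overline{\delta^2}/m\bigr)^{1/2}o_p(1).$$

We turn to confidence regions for $X_0u$. Following Lemma 10 of [6], put
$$\hat\sigma^2=d^{-1}\operatorname{tr}\bigl(\overline{\hat r\hat r^\top}\hat Q^{-1}\bigr),\qquad\hat V=\overline{aa^\top}-\hat\sigma^2\mathrm I_n.$$
The sandwich estimator of $S_u$ (cf. Section 4.2 of [10]) is
$$\hat S_u=\hat V^{-1}\;\overline{\hat y\hat y^\top(u^\top\hat r)^2}\;\hat V^{-1}.$$
Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\chi_n^2$, where $0<\alpha<1$. For a matrix $S\ge0$, define
$$\mathcal E(S)=\bigl\{x\in\mathbb R^n:\ m\bigl(h^\top(\hat Xu-x)\bigr)^2\le c_\alpha h^\top Sh\ \text{ for all }h\in\mathbb R^n\bigr\}.$$
For nonsingular $S$, this is the usual Wald ellipsoid.

**Theorem 11.** *Assume conditions (i)–(v), and let $u\ne0$.*

(a) *If $u\notin U$, then $\Pr(X_0u\in\mathcal E(\hat S_u))\to1-\alpha$.*

(b) *Let $n=1$ and $u\in U$. Whatever the finite value of $k(u)$,*
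$$\sqrt m\,\hat S_u^{-1/2}(\hat X-X_0)u\xrightarrow{d}\mathcal N(0,1),$$
*so the coverage again tends to $1-\alpha$. If $k(u)=\infty$, it tends to one.*

(c) *For all $n\ge2$, $d\ge1$, $\alpha\in(0,1)$, and $\varepsilon>0$, there are a model satisfying (i)–(v), with bounded design and finitely supported errors, and a vector $u$ such that*
$$\limsup_{m\to\infty}\Pr\bigl(X_0u\in\mathcal E(\hat S_u)\bigr)<\varepsilon.$$

(d) *Let $\rho_m\to0$ and $m\rho_m\to\infty$. The coverage of $\mathcal E(\hat S_u+\rho_m\mathrm I_n)$ tends to $1-\alpha$ if $u\notin U$, and to $\Pr(\chi^2_{n-1}\le c_\alpha)\ge1-\alpha$ if $u\in U$. In the latter case, its width in the direction $\mu_m$ is $O_p(\sqrt{\rho_m/m})$.*

Here $\chi_0^2=0$. Since $m\rho_m$ may diverge arbitrarily slowly, the width in (d) can be brought arbitrarily close to the order $m^{-1}$ of Theorem 7.

**Remark 12.** For $n\ge 2$, the convergence in (a) is not uniform over smooth error densities with bounded moments. Indeed, fix a large $m$ in the model of (c). The data take finitely many values. Outside a set of small probability, $\hat V$ is nonsingular, and $\hat X$ is determined by the invariant subspace of the $n$ largest eigenvalues of $\overline{zz^\top}$, which are separated from the others [11]. At such data, $\hat X$ and $\hat S_u$ are continuous, and noncoverage is a strict inequality. Now replace $\tilde z_i$ by $(\tilde z_i+tg_i)/\sqrt{1+t^2}$, with independent $g_i\sim\mathcal N(0,\sigma^2\mathrm I_{n+d})$. For small $t=t_m>0$, the coverage at sample size $m$ stays below $2\varepsilon$.

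## 4 Conclusion

We gave a necessary and sufficient condition for the Gaussian limit of the TLS estimator to be nonsingular, together with a sharp lower bound for its covariance. Symmetry plays no role if the errors have a density or if the limiting covariance matrix of the design is nonsingular.

In the singular case, the behavior depends on the number of inputs. With several inputs and an intercept, the best rate is $m$, and the sandwich ellipsoid may fail. With one constant input, the possible rates are $m^{1/2},m,\dots,m^{d/2}$ and exact recovery, and the sandwich interval is asymptotically valid in all of these cases.

Our criterion uses the fact that the rows of errors are identically distributed. The corresponding question for the elementwise weighted estimator of [7, 10] is not treated here.

## Appendix

Identities involving $\hat X$ are understood to hold with probability tending to one. For a given $u$, we write $e_i=u^\top r_i$ and $\hat e_i=u^\top\hat r_i=e_i-a_i^\top\Delta u$.

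### Proof of Lemma 2

By (iii), $\|a_{0m}\|^2/m=\operatorname{tr}V_m-(1-m^{-1})\operatorname{tr}V_{m-1}\to0$. Hence
$$\max_{i\le m}\|a_{0i}\|^2=o(m). \tag{A.1}$$
Let $\omega_i=(\tilde z_i,\ \tilde z_i\tilde z_i^\top-\sigma^2\mathrm I_{n+d})$. These elements are i.i.d. and centered, and they have finite variance. Consider
$$N_m=\sqrt m\;\overline{(a_0-\mu)\xi^\top},\qquad N_m'=\sqrt m\;\overline{(a_0-\mu)r^\top},\qquad N_m''=\sqrt m\;\overline\omega .$$
Any linear functional of this triple has the form $\sum_i\langle c_{mi},\omega_i\rangle$, where $\sum_i\|c_{mi}\|^2$ is bounded and $\max_i\|c_{mi}\|\to0$ by (A.1). So the Lindeberg condition holds. The covariances converge by (iii) and (iv), and the triple has a centered Gaussian limit $(N,N',N'')$.

By (2.2), $N_m$ and $N_m'$ are uncorrelated. Their covariances with $N_m''$ are linear in $\mu_m-\mu$, which tends to zero. Thus $N,N',N''$ are independent. The law of $Nx$ follows from (2.2).

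Each of $G_m-N_m'$, $G_m'-N_m-N_m^\top$, and $G_m''$ is a fixed linear function of $N_m''$. This proves the convergence and the representation of $G'$. Finally, $G_m=N_m'+\sqrt m\,\overline{(\mu+\xi)r^\top}$, and the two asymptotically independent summands give the two terms of (2.4). ∎

### Proof of Lemma 3

We have $a_i+\hat Xb_i=Py_i+\Delta b_i$ and $\hat r_i=r_i-\Delta^\top a_i$. So (2.3) becomes
$$\overline{yr^\top}-\overline{ya^\top}\Delta+P^{-1}\Delta\,\overline{br^\top}-P^{-1}\Delta\,\overline{ba^\top}\Delta=0.$$
By (2.1),
$$\overline{ya^\top}=V_m+\sigma^2P^{-1}+m^{-1/2}(G_m'-G_mQ^{-1}X_0^\top),$$
$$\overline{br^\top}=\sigma^2\mathrm I_d+m^{-1/2}(X_0^\top G_m+Q^{-1}G_m'').$$
Also, $\overline{ba^\top}=X_0^\top V_m+O_p(m^{-1/2})$. The terms $\sigma^2P^{-1}\Delta$ cancel, and we obtain
$$V_m\Delta=\frac{G_m}{\sqrt m}-\frac{(G_m'-G_mQ^{-1}X_0^\top)\Delta}{\sqrt m}+\frac{P^{-1}\Delta(X_0^\top G_m+Q^{-1}G_m'')}{\sqrt m}-P^{-1}\Delta\,\overline{ba^\top}\Delta.$$
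By Theorem 1 and Lemma 2, the last three terms are $\|\Delta\|\,o_p(1)$. Therefore $\sqrt m\,\Delta=V^{-1}G_m+o_p(1)$.

Substitute this into those three terms and multiply them by $m$. The two occurrences of $P^{-1}V^{-1}G_mX_0^\top G_m$ cancel. What remains is expression (2.6), evaluated at $(G_m,G_m',G_m'')$, plus $o_p(1)$. Lemma 2 completes the proof. ∎

### Proof of Theorem 4

(a) The variance $\tau^2(C)$ is given by (2.4) with $H=V^{-1}C$. Suppose that it vanishes and $C\ne0$. Since $Q>0$, the first term gives $V^\circ H=0$. Thus $C=VH=\mu u^\top$ with $u=H^\top\mu\ne0$. Then $H=vu^\top$ and $u=(\mu^\top v)u$, so $\mu^\top v=1$. The second term now equals $\mathbf E(1+v^\top\xi_1)^2(u^\top r_1)^2$, whence $u\in U$.

Conversely, if $u\in U\setminus\{0\}$, then $V^\circ v=0$, and both terms vanish for $H=vu^\top$. The claims about $S_u$ follow from $h^\top S_uh=\tau^2(hu^\top)$.

(b) Since $V^{-1}V^\circ V^{-1}=V^{-1}-vv^\top$, the right-hand side of (3.2) is the first term of (2.4). This proves the inequality.

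For equality, take $\pi\in(0,1)$ so small that
$$\Sigma=\frac1{1-\pi}\Bigl(\sigma^2P^{-1}-\frac{\pi}{1-\pi}\mu\mu^\top\Bigr)>0.$$
Let $s\in\mathbb R^n$ and $s'\in\mathbb R^d$ consist of independent symmetric signs, and put
$$(\xi_1,r_1)=\begin{cases}\bigl(-\mu,\ \sigma\pi^{-1/2}Q^{1/2}s'\bigr)&\text{with probability }\pi,\\[2pt] \bigl(\frac{\pi}{1-\pi}\mu+\Sigma^{1/2}s,\ 0\bigr)&\text{with probability }1-\pi.\end{cases}$$
This pair is centered and satisfies (2.2), so it defines errors obeying (i) and (ii). Moreover, $(\mu+\xi_1)r_1^\top=0$, so the second term of (2.4) vanishes for all $H$. ∎

### Proof of Corollary 5

Suppose that $u\in U\setminus\{0\}$. Then $v\neq0$ and $V^\circ v=0$, so (a) fails. The identity in (3.1) reads
$$(1+g^\top\tilde z_1)(q^\top\tilde z_1)=0\ \text{ a.s.},\qquad g=\begin{bmatrix}\mathrm I_n\\X_0^\top\end{bmatrix}P^{-1}v,\qquad q=\begin{bmatrix}-X_0u\\u\end{bmatrix}. \tag{A.2}$$
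The vectors $g$ and $q$ are nonzero and orthogonal, so (b) fails. Multiplying (A.2) by $q^\top\tilde z_1$ and taking expectations gives
$$\mathbf E(g^\top\tilde z_1)(q^\top\tilde z_1)^2=-\sigma^2\|q\|^2\ne0,$$
so (c) fails.

Finally, let the entries of $\tilde z_1$ be independent, and let $t$ be the $j$th one. Conditioning (A.2) on $t$ and using $g^\top q=0$, we get
$$q_j\bigl(t+g_j(t^2-\sigma^2)\bigr)=0\quad\text{a.s.}$$
Hence $q_j\ne0$ implies that $g_j\ne0$ and that $t$ takes only two values. Since $q\neq0$ and $\sum_jg_jq_j=0$, there are at least two such indices. So (d) fails. ∎

### Proof of Theorem 7

We first show that, for all $H\in\mathbb R^{n\times d}$ and $u\in U\setminus\{0\}$,
$$\langle H,G\rangle+v^\top Ru\quad\text{has a density.} \tag{A.3}$$
Since $V^\circ v=0$, Lemma 2 gives $v^\top N=0$ a.s. By (2.6), the variable in (A.3) is therefore the sum of $-(Nv)^\top V^{-1}Gu$ and a function of $(G,G^\circ,G'')$. Given this triple, it is normal with variance
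$$\sigma^2(v^\top P^{-1}v)\,(Gu)^\top(V^{-1}-vv^\top)Gu=\sigma^2(v^\top P^{-1}v)\,(Gu)^\top V^{-1}Gu.$$
Here we used $v^\top Gu=0$. By Theorem 4(a), the Gaussian vector $Gu$ has a covariance matrix of rank $n-1\ge1$. So the conditional variance is a.s. positive, and (A.3) follows.

(a) Condition (v) gives $V_mv=\mu_m$ and $v^\top y_i=1+v^\top\xi_i$. Hence
$$(v^\top y_i)e_i=0\quad\text{and}\quad v^\top G_mu=0\quad\text{a.s. for }u\in U. \tag{A.4}$$
By (2.5), $m\mu_m^\top\Delta u=v^\top R_mu$. Apply Lemma 3 and (A.3) with $H=0$.

(b) If the claim fails, there are $\varepsilon_m\to0$ such that $\Pr(m|\langle C_m,\Delta\rangle|\le\varepsilon_m)$ stays away from zero along a subsequence. Decompose
$$V_m^{-1}C_m=vu_m^\top+H_m,\qquad u_m\in U,\qquad H_m\perp\{vu^\top:u\in U\}.$$
By (2.5) and (A.4),
$$m\langle C_m,\Delta\rangle=\sqrt m\,\langle H_m,G_m\rangle+\langle V_m^{-1}C_m,R_m\rangle.$$
Along a further subsequence, one of two cases occurs.

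In the first case, $\sqrt m\|H_m\|\to\infty$ and $H_m/\|H_m\|\to H$. After division by $\sqrt m\|H_m\|$, the last display converges in distribution to $\langle H,G\rangle$. This normal variable is nondegenerate by Theorem 4(a).

In the second case, $\sqrt mH_m\to H$ and $u_m\to u\in U$. Here $u\ne0$, because $\|V_m^{-1}C_m\|$ is bounded away from zero. The display then converges in distribution to the variable in (A.3).

In both cases the limit has no atom at zero, which is a contradiction. ∎

### Proof of Theorem 9 and Remark 10

By induction, $F_j$ is spanned by $p$ and the last points of all chains $x_1,\dots,x_l\in\mathcal Z$, $l\le j$, with $(p^\top x_1)\cdots(x_{l-1}^\top x_l)\neq0$. Therefore
$$k=\min\{j:\ q\not\perp F_j\}.$$
If $F_j=F_{j-1}$, the sequence is constant from then on. So a finite $k$ satisfies $k+1\le\dim F_k\le d+1$. The definition of $F_j$ also shows that
$$\text{for each }x\in\mathcal Z\text{ and }j\ge1,\quad x\perp F_{j-1}\ \text{ or }\ x\in F_j. \tag{A.5}$$

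*Step 1: independence of the factors.* Put $M=\overline{zz^\top}$ and $T_j=\Pi_jM\Pi_{j-1}$ for $j\ge1$. The form of $\mathbf E\,z_1z_1^\top$ gives $\mathbf E\,T_j=0$.

Suppose that $x\in\mathcal Z$ and $\Pi_jxx^\top\Pi_{j-1}\ne0$. Then $x\notin F_{j-1}$, while $x\in F_j$ by (A.5). This determines $j$ uniquely. So each row contributes to at most one $T_j$, and these centered matrices are uncorrelated.

Set $w_j=T_j\cdots T_1p$ and $W_j=\Lambda_j\cdots\Lambda_1p$, with $w_0=W_0=p$. By the central limit theorem,
$$(m^{j/2}w_j)_{0\le j\le d}\xrightarrow{d}(W_j)_{0\le j\le d}. \tag{A.6}$$

*Step 2: expansion of the eigenvector.* Let $\hat x=[1,\hat X]^\top$. Equation (2.3) says that $M\hat x$ is orthogonal to $\hat x^\perp$, so $\hat x$ is an eigenvector of $M$. Write $\hat x=\beta(p+\varphi)$ with $\varphi\perp p$, and denote the eigenvalue by $\sigma^2+\gamma$. By Theorem 1 and the law of large numbers, $\beta\to\sqrt P$, $\varphi\to0$, and $\gamma\to\theta>0$ in probability. Moreover,
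$$\Delta u=q^\top\hat x=\beta\,q^\top\varphi. \tag{A.7}$$

Let $\Pi=\mathrm I_{1+d}-pp^\top$, $K=\Pi(M-\sigma^2\mathrm I_{1+d})\Pi$, and $g=\Pi Mp$. Both $K$ and $g$ are $O_p(m^{-1/2})$. Applying $\Pi$ to the eigenvector equation gives $\gamma\varphi=g+K\varphi$. Hence
$$\varphi=\sum_{l\ge1}\gamma^{-l}K^{l-1}g. \tag{A.8}$$

By (A.5), $M$ maps $F_{j-1}$ into $F_j$ almost surely. The same holds for $K$, since $\Pi$ maps every $F_j$ into itself. Also, $g=w_1$ and $\Pi_{j+1}Kw_j=w_{j+1}$ for $j\ge1$. By induction,
$$K^{l-1}g\in w_l+F_{l-1}\subset F_l,\qquad l\ge1.$$
Thus, for every $j\ge1$,
$$\varphi=\psi_j+\gamma^{-j}w_j+O_p(m^{-(j+1)/2}),\qquad\psi_j\in F_{j-1}. \tag{A.9}$$

If $k<\infty$, then $q^\top\psi_k=0$, and (3.3) follows from (A.6), (A.7), and (A.9). If $k=\infty$, then $q$ is orthogonal to every term of (A.8), which proves (b).

*Step 3: nondegeneracy.* Define $\kappa(h,w)=\mathbf E(h^\top z_1)^2(w^\top z_1)^2$ for nonrandom vectors $h$ and $w$.

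Let $j\ge1$, $h\perp F_{j-1}$, and $w=\Pi_{j-1}w$. If $w^\top z_1\ne0$, then $z_1\in F_j$ by (A.5), and so $h^\top\Pi_jz_1=h^\top z_1$. Since $\Lambda_j$ is independent of $W_{j-1}$, it follows that
$$h^\top W_j\mid W_{j-1}\ \sim\ \mathcal N\bigl(0,\kappa(h,W_{j-1})\bigr). \tag{A.10}$$

We claim that $h^\top W_j\ne0$ a.s. whenever $h\perp F_{j-1}$ and $h\not\perp F_j$. This is clear for $j=0$. For $j\ge1$, the definition of $F_j$ provides $x\in\mathcal Z$ with $x\not\perp F_{j-1}$ and $h^\top x\ne0$. Then $x\notin F_{j-1}$, so $x\perp F_{j-2}$ by (A.5); for $j=1$ this is trivial. The induction hypothesis, applied to $x$, gives $x^\top W_{j-1}\ne0$ a.s. Since $x$ lies in the support of $z_1$, we conclude that
$$\kappa(h,W_{j-1})>0\quad\text{a.s.} \tag{A.11}$$
Together with (A.10), this proves the claim. Taking $h=q$ and $j=k$ shows that the limit in (3.3) is a mixture of nondegenerate normal laws. This completes (a).

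*Step 4: proof of (c).* Extend $f_0=p$ to an orthonormal basis $f_0,\dots,f_d$. For small $\pi>0$, put $c_0=1$, $c_j^2=\sigma^2/(2\pi)$ for $1\le j<d$, and $c_d^2=\sigma^2/\pi$.

For each $j=1,\dots,d$, let $z_1=\pm c_{j-1}f_{j-1}\pm c_jf_j$ with probability $\pi$, the signs being independent and symmetric. With the remaining probability, let $z_1=tf_0$, where $t$ is a two-valued variable with
$$(1-d\pi)\,\mathbf E\,t=\mu\sqrt P,\qquad(1-d\pi)\,\mathbf E\,t^2=\sigma^2+\theta-\pi.$$
Such a variable exists for small $\pi$, because the required variance tends to $\sigma^2$.

Then $z_1$ has mean $\mu\sqrt P\,p$ and covariance matrix $\sigma^2\mathrm I_{1+d}$, as the model requires. Here $F_j=\operatorname{span}\{f_0,\dots,f_j\}$, so $k(u)=\min\{j:f_j^\top q\ne0\}$. The map $u\mapsto q$ is onto $p^\perp$, and hence all values $1,\dots,d$ occur.

For the distribution in the proof of Theorem 4(b), each observation is parallel or orthogonal to $p$. Then $F_1=F_0$, and $k(u)=\infty$ for all $u\neq0$.

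*Step 5: Remark 10 for $n=1$.* Passing from the constant design to $a_{0i}=\mu(1+\delta_i)$ adds $\mu\sqrt P\,\delta_ip$ to $z_i$. Formulas (A.7) and (A.8) and the limits of $\beta$ and $\gamma$ remain valid. The matrix $K$ is unchanged, and $g$ increases by
$$\mu\sqrt P\;\overline{\delta\,\Pi\tilde z}=\bigl(\overline{\delta^2}/m\bigr)^{1/2}O_p(1).$$
The original part of $g$ is handled as in Step 2. The increment is multiplied by $\beta q^\top(\gamma\mathrm I_{1+d}-K)^{-1}=\sqrt P\,\theta^{-1}q^\top+o_p(1)$, which gives the stated term. ∎

### Proof of Theorem 11(a)

Since $\Delta=O_p(m^{-1/2})$, we have $\hat\sigma^2=\sigma^2+O_p(m^{-1/2})$ and
$$\hat V=V_m+O_p(m^{-1/2}),\qquad\|\hat y_i-y_i\|+|\hat e_i-e_i|\le\|z_i\|\,O_p(m^{-1/2}), \tag{A.12}$$
where the last factor does not depend on $i$. By (ii), (iii), and (A.1), $\overline{\|z\|^4}=o_p(m)$. Therefore $\overline{\|\hat y\hat e-ye\|^2}=o_p(1)$.

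Each entry of $\overline{yy^\top e^2}$ is a finite sum of terms $\sum_ic_{mi}\zeta_i$. Here the $\zeta_i$ are i.i.d. and integrable, $\sum_i|c_{mi}|$ is bounded, and $\max_i|c_{mi}|\to0$. The weak law of large numbers for weighted sums gives $\overline{yy^\top e^2}\to\operatorname{cov}(Gu)$ in probability. Thus, for every $u$,
$$\hat S_u=S_u+o_p(1). \tag{A.13}$$
For $u\notin U$, the matrix $S_u$ is nonsingular, and the claim follows from Slutsky's lemma. ∎

### Proof of Theorem 11(b)

We use the notation from the proof of Theorem 9. The case $k=\infty$ follows from Theorem 9(b), so let $2\le k<\infty$. We have $\hat y_i=\beta\hat P^{-1}(p+\varphi)^\top z_i$ and $e_i=q^\top z_i$.

If $e_i\ne0$, then $z_i\notin F_{k-1}$, so $z_i\perp F_{k-2}$ by (A.5). In that case $z_i$ is orthogonal to both $p$ and $\psi_{k-1}$. Hence (A.9) gives, for all $i$,
$$(p+\varphi)^\top z_i\,e_i=\bigl(\gamma^{-(k-1)}w_{k-1}+O_p(m^{-k/2})\bigr)^\top z_i\,e_i,$$
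with a remainder that does not depend on $i$.

The other part of $(p+\varphi)^\top z_i\,\hat e_i$ is $-(p+\varphi)^\top z_i\,a_i\Delta u$. Its root mean square over $i$ is $O_p(m^{-k/2})$, by (ii) and (3.3).

Now apply the law of large numbers to $\overline{zz^\top e^2}$. Since $\hat V^{-1}\beta\hat P^{-1}\to\sqrt P/\theta$ in probability, we obtain
$$m^{k-1}\hat S_u=P\theta^{-2k}\,\kappa\bigl(q,\,m^{(k-1)/2}w_{k-1}\bigr)+o_p(1).$$
By (A.7) and (A.9),
$$m^{k/2}\Delta u=\sqrt P\,\theta^{-k}\,m^{k/2}q^\top w_k+o_p(1).$$
Relations (A.6) and (A.11) now yield
$$\frac{\sqrt m\,\Delta u}{\hat S_u^{1/2}}\xrightarrow{d}\frac{q^\top W_k}{\kappa(q,W_{k-1})^{1/2}}.$$
The limit is standard normal by (A.10). ∎

### Proof of Theorem 11(c)

*The model.* Superscripts denote entries. Take $X_0=0$ and $\sigma^2=1/2$, and let $u$ be the first coordinate vector of $\mathbb R^d$. Then $y_i=a_i$ and $e_i=b_i^{(1)}$.

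Let the design run periodically through all vectors $(1,\,1\pm1,\,\pm1,\dots,\pm1)^\top\in\mathbb R^n$. Then $v$ is the first coordinate vector of $\mathbb R^n$, and (v) holds. If $f$ denotes the second coordinate vector, then $V^{-1}f=f-v$.

Fix $L\ge2$ and put $\pi=(1+L^{-2})/4<1/3$. Using independent symmetric signs, one of which is denoted by $s$, define the errors as follows.

- With probability $1/(4L^2)$, let $\tilde a^{(1)}=-1$ and $\tilde a^{(2)}=\tilde b^{(1)}=sL$. All other entries are zero.
- With probability $1/4$, let $\tilde a^{(1)}=-1$ and $\tilde a^{(2)}=-\tilde b^{(1)}=s$. All other entries are zero.
- With probability $1-\pi$, let $\tilde a^{(2)}=\tilde b^{(1)}=0$ and $\tilde a^{(1)}=\bigl(\pi\pm\sqrt{(1-3\pi)/2}\,\bigr)/(1-\pi)$. All other entries equal $\pm(2-2\pi)^{-1/2}$.

Direct computation shows that (i) holds. Further,
$$a_i^{(1)}e_i=0,\qquad b_ie_i=e_i^2u. \tag{A.14}$$
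The quantities $\|a_i^{(1)}a_i\|$ and $\mathbf E(e_i-a_i^{(2)})^2e_i^2$ are bounded by constants independent of $i$ and $L$. For the latter, note that $e_i-a_i^{(2)}=-a_{0i}^{(2)}$ in the first of the three cases.

*The limit in $m$ for fixed $L$.* Here $\overline{ba^\top}=O_p(m^{-1/2})$, and $\hat P$ and $\hat Q$ differ from identity matrices by $O_p(m^{-1})$. Therefore $\hat\sigma^2=\overline{\|b\|^2}/d+O_p(m^{-1})$. Equations (2.3) and (A.14) give
$$\hat V\Delta u=\overline{ae}+\bigl(\overline{e^2}-\hat\sigma^2\bigr)\Delta u+O_p(m^{-3/2}).$$

Put $x=v^\top\Delta u$, and test the ellipsoid in the direction $h=\hat V\hat P(v-xf)$. Since $v^\top\overline{ae}=0$, we get
$$h^\top\Delta u=m^{-1/2}xY_m+O_p(m^{-3/2}),\qquad Y_m=\sqrt m\;\overline{(e-a^{(2)})e-\|b\|^2/d}. \tag{A.15}$$
Next, $h^\top\hat S_uh$ is the mean square of the numbers
$$(v-xf)^\top(a_i+\Delta b_i)\,(e_i-a_i^\top\Delta u)=x\,(e_i-a_i^{(2)})e_i-a_i^{(1)}a_i^\top\Delta u+O_p(m^{-1}).$$
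We used (A.14) here. The remainder is uniform in $i$, because the data are bounded. It follows that
$$m\,h^\top\hat S_uh\le C_0\|\sqrt m\,\Delta u\|^2+o_p(1), \tag{A.16}$$
where $C_0$ does not depend on $L$.

The variable $Y_m$ is a linear function of $(G_m,G_m'')$. So $(\sqrt m\,\Delta u,Y_m)$ has a centered Gaussian limit $(D,Y)$. Coverage requires $m(h^\top\Delta u)^2\le c_\alpha h^\top\hat S_uh$. By (A.15), (A.16), and the portmanteau theorem,
$$\limsup_{m\to\infty}\Pr\bigl(X_0u\in\mathcal E(\hat S_u)\bigr)\le\Pr\bigl((v^\top D)^2Y^2\le c_\alpha C_0\|D\|^2\bigr). \tag{A.17}$$

*The limit in $L$.* As $L\to\infty$, we have $L^{-2}\operatorname{cov}(Gu)\to ff^\top/4$. Hence $L^{-2}\operatorname{cov}(D)\to(f-v)(f-v)^\top/4$, and $(v^\top D)^2/\|D\|^2\to1/2$ in probability.

Also, $\operatorname{var}\|b_1\|^2\ge(L^2-d^2)/4$, while $(e_i-a_i^{(2)})e_i$ has a bounded second moment. Therefore $\operatorname{var}Y\to\infty$. Since $Y$ is normal, $|Y|\to\infty$ in probability. The right-hand side of (A.17) thus tends to zero, and it suffices to fix $L$ large enough. ∎

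### Proof of Theorem 11(d)

For $u\notin U$, the claim follows from (A.13), as in part (a). Let $u\in U$. By (A.4) and (A.12),
$$|v^\top\hat y_i\,\hat e_i|\le\|z_i\|\bigl(|e_i|+|1+v^\top\xi_i|\bigr)O_p(m^{-1/2})+\|z_i\|^2O_p(m^{-1}).$$
The average of $\|z_i\|^2(1+\|\tilde z_i\|)^2$ is $O_p(1)$, and $\overline{\|z\|^4}=o_p(m)$. So $\overline{(v^\top\hat y\,\hat e)^2}=O_p(m^{-1})$. Since $\hat V^{-1}\mu_m=v+O_p(m^{-1/2})$ and $\overline{\|\hat y\hat e\|^2}=O_p(1)$, we obtain
$$\mu_m^\top\hat S_u\mu_m=O_p(m^{-1})=o_p(\rho_m). \tag{A.18}$$
This proves the claim about the width. By (2.5) and (A.4), we also have $\mu_m^\top\Delta u=O_p(m^{-1})$.

Let the columns of $J$ form a basis of $\mu^\perp$; for $n=1$, omit $J$. Put $J_m=[\rho_m^{-1/2}\mu_m,\ J]$, which is nonsingular for large $m$. The matrix $\Sigma=J^\top S_uJ$ is nonsingular by Theorem 4(a). From (A.13), (A.18), and the Cauchy–Schwarz inequality,
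$$J_m^\top(\hat S_u+\rho_m\mathrm I_n)J_m=\begin{bmatrix}\|\mu\|^2&0\\0&\Sigma\end{bmatrix}+o_p(1).$$
Meanwhile,
$$\sqrt m\,J_m^\top\Delta u\xrightarrow{d}\begin{bmatrix}0\\ \mathcal N(0,\Sigma)\end{bmatrix}.$$
Consequently, $m(\Delta u)^\top(\hat S_u+\rho_m\mathrm I_n)^{-1}\Delta u\xrightarrow{d}\chi_{n-1}^2$, as required. ∎
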